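# Optimal Certificates for Randomized Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized discretization protects an image classifier by adding Gaussian noise and rounding every pixel to a randomly selected set of colors. Zhang and Liang certified it against $\ell_\infty$ attacks through a KL divergence bound. We show that the best certificate obtainable from the top two class probabilities can be computed, to any fixed accuracy, in time linear in the number of pixels. The reason is that an explicit list of attacks, whose size is bounded independently of the resolution, always contains a nearly worst one. The cost is exponential in the number of distinct colors at the scale of the noise, and we give a nearly matching conditional lower bound. The certified radius can exceed those of KL, Rényi, Gaussian and composition-based certificates by arbitrarily large factors. For small perturbations, we also give a search-free formula for the worst-case total variation distance.

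## 1 Introduction

An accurate image classifier can often be fooled by a perturbation too small to see [1]. One response is to randomize the input and prove that the output distribution cannot move far. Such a certificate needs no knowledge of the classifier's internals.

Zhang and Liang [2] applied this idea to *randomized discretization* (RandDisc), which selects a few colors from the image and rounds each noisy pixel to one of them. They bounded the KL divergence between the clean and attacked outputs, then used Pinsker's inequality to bound the classification margin. Their experiments left a wide gap between certified and empirical accuracy.

Sharper certificates have appeared since. One family uses the Neyman–Pearson lemma and is exact when symmetry identifies the worst attack [3, 4, 5, 6]. RandDisc has no such symmetry. Each pixel sits differently relative to the rounding boundaries, the boundaries are random, and the attack changes their distribution. The Gaussian certificate of Cohen et al. [3] applies to the noise, but it gains nothing from the rounding.

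A second family avoids identifying the worst attack. It bounds a divergence [7, 8], or composes worst-case guarantees for the individual steps of the defense [9, 10, 11]. These methods apply to RandDisc, but they need not be tight.

In this paper, we solve the underlying optimization problem. We group pixels of similar color into blocks, and prove that attacks which are constant on every block are nearly as strong as arbitrary attacks (Proposition 1). For fixed hyperparameters and accuracy, the number of blocks is bounded. This gives the optimal certificate, up to any fixed additive error, in linear time (Proposition 2). Optimality refers to classifiers that may also read the randomness used to select the colors. We bound the effect of this convention, which is zero for fixed colors.

For small perturbations, we replace the KL bound by a formula of the same shape. It equals the worst-case total variation distance up to an error proportional to the perturbation scale, at every resolution (Proposition 3).

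Finally, we study two families of examples. On the first, our certified radius exceeds the earlier ones by unbounded factors (Proposition 4). On the second, certification is NP-hard, and the exponential dependence of our algorithm on the number of colors is essentially necessary (Proposition 5).

## 2 Background

An image $x$ has pixels $x_1,\dots,x_n\in[0,t]^q$. An *attack* is a vector $\Delta$ with $\Delta_i\in[-\epsilon,\epsilon]^q$ for all $i$, where $\epsilon>0$. The letters $C,C_1,C_2$ denote constants depending only on $q$, and $C$ may change between occurrences.

**Testing.** A test is a function $\phi$ with values in $[0,1]$. For distributions $P,Q$ and $\lambda\ge0$, define the *overlap*
$$O_\lambda(P,Q)=\int\min(\lambda\,dP,dQ)=\min_\phi\{\lambda\,\mathbb E_P[1-\phi]+\mathbb E_Q\phi\}.$$
Then $O_1=1-\mathrm{TV}$, and the second expression shows that
$$|O_\lambda(P,Q)-O_\lambda(P',Q')|\le\lambda\,\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q').\tag{1}$$
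For $p<1$, the Neyman–Pearson lemma gives
$$F(p):=\min\{\mathbb E_Q\phi:\mathbb E_P\phi\ge p\}=\max_{0\le\lambda\le1/(1-p)}\{O_\lambda(P,Q)-\lambda(1-p)\}.\tag{2}$$
Larger $\lambda$ can be omitted because $O_\lambda\le1$.

**The optimal certificate.** Suppose that the classifier's input has law $P_\Delta$ under the attack $\Delta$. Write $O_\lambda(\Delta)$ and $F_\Delta$ for the quantities above with $(P,Q)=(P_0,P_\Delta)$.

Let $\mathcal Y$ be the label set. Suppose that, under $P_0$, the correct label has probability at least $p_A$ and every other label has probability at most $p_B>0$. We assume $p_A+p_B\le1\le p_A+(|\mathcal Y|-1)p_B$, as holds for the exact probabilities. The *margin* is the probability of the correct label minus the largest probability of another label. Under $P_\Delta$ it is at least
$$M(\Delta)=F_\Delta(p_A)+F_\Delta(1-p_B)-1.$$

A randomized classifier attains this bound, as in [3]. Order the outcomes by $dP_\Delta/dP_0$, breaking ties at random. Give the correct label to the lowest $P_0$-mass $p_A$, give one wrong label to the highest mass $p_B$, and spread the remainder evenly over the other labels. Hence
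$$M^\star=\inf_\Delta M(\Delta)$$
is the best margin that can be certified from $p_A$ and $p_B$. The difficulty is the infimum, which is a nonconvex problem in $nq$ variables.

## 3 Stochastic transformations

**Randomized discretization.** RandDisc [2] samples $s$ pixels of its input uniformly with replacement and adds independent $\mathcal N(0,\tau^2I)$ noise to them, obtaining $b=(b_1,\dots,b_s)$. An arbitrary selection algorithm maps $b$ to a set $c$ of at most $k$ centers, which we call the *palette*. Every input pixel then receives independent $\mathcal N(0,\sigma^2I)$ noise and is replaced by the nearest center. The result is denoted $\tilde x$.

Let $V_j$ be the closed Voronoi cells of $c$. A pixel of color $v$ is sent to center $j$ with probability
$$p_j(v)=\Pr(v+\sigma Z\in V_j)>0,\qquad Z\sim\mathcal N(0,I).$$
Zhang and Liang proved that an attack lowers the margin by at most $\sqrt{2U_{\rm KL}}$, where
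$$U_{\rm KL}=\frac{sq\epsilon^2}{2\tau^2}+\sum_{i=1}^n\sup_{d\in[-\epsilon,\epsilon]^q}\mathbb E_c\,\mathrm{KL}\big(p(x_i)\,\|\,p(x_i+d)\big).\tag{3}$$
Here and below, $\mathbb E_c$ refers to the palette of the clean image.

**Seeds.** A *seed* is a random variable $\theta$ that determines $c$ and is generated from $b$ by an image-independent rule. Examples are $\theta=(b,c)$ and $\theta=c$. If the palette does not depend on the image, we set $s=0$.

Let $\pi_\Delta$ be the law of $\theta$, and $P_\Delta$ the law of $(\theta,\tilde x)$, on input $x+\Delta$. A certificate for $P_\Delta$ is valid in particular for classifiers that read only $\tilde x$. Conditioning on the sampled indices gives
$$\mathrm{TV}(\pi_0,\pi_\Delta)\le\kappa:=\epsilon\sqrt{sq}/(2\tau).$$

**Two parameters.** Let $N$ be the number of half-open cubes of the grid $\sigma\mathbb Z^q$ that contain a pixel of $x$. It is at most $(1+t/\sigma)^q$, and smaller when the colors cluster.

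Call $R\ge0$ a *$\zeta$-reach* if, under every attack, with probability at least $1-\zeta$, each pixel $i$ is assigned a cell at distance at most $R\sigma$ from $x_i$. By Gaussian concentration, $R=\sqrt q(1+\epsilon/\sigma)+\sqrt{2\log(n/\zeta)}$ is always valid. If the centers lie in the convex hull of $[0,t]^q$ and $b$, we may instead take
$$R=\Big(\sqrt q\,(t+\epsilon+\tau)+\tau\sqrt{2\log((s+1)/\zeta)}\Big)\Big/\sigma,\tag{4}$$
which does not depend on $n$. This covers $k$-means and the selection algorithms used in [2].

## 4 Theoretical analysis

We first show that a bounded number of attacks controls all the overlaps. We then convert this fact into a certificate.

### 4.1 A short list of attacks

Fix a positive integer $D$ and put $\delta=1/D$. Cut each occupied cube into $D^q$ *boxes* of side $\delta\sigma$. Let
$$A=\{-\epsilon,\,-\epsilon+2\delta\epsilon,\,\dots,\,\epsilon\}^q.$$
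If a box $B$ contains $n_B>0$ pixels, split them arbitrarily into *blocks* of size $l_B=\lceil\delta n_B/|A|\rceil$, with at most one smaller block. Let $\mathcal L$ be the set of attacks that take values in $A$ and are constant on each block. A box has at most $D|A|$ blocks, so
$$\log|\mathcal L|\le CND^{2q+2}.\tag{5}$$

**Proposition 1.** *Let $0<\zeta\le1/36$, let $R$ be a $\zeta$-reach, and let*
$$D=\big\lceil C\,(1+s+s\sigma/\tau)\,(1+R+\epsilon/\sigma)^8\,\zeta^{-5}\big\rceil$$
*with $C$ sufficiently large. For every attack $\Delta$ there is $\Delta'\in\mathcal L$ such that*
$$O_\lambda(\Delta')\le O_\lambda(\Delta)+9\zeta(1+\lambda)\qquad\text{for all }\lambda\ge0.$$

The list depends on the selection algorithm only through $R$. Under (4), the bound (5) involves neither $n$ nor $k$.

Rounding an attack makes a small error at each of $n$ pixels, and these errors could add up. We bound their sum by a small multiple of the image's total sensitivity to the palette. When that sensitivity is large, a random perturbation of a small fraction of the pixels already makes the overlap negligible. We therefore randomize a small fraction of the attack before rounding it.

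#### 4.1.1 Proof of Proposition 1

**Notations.** Rescale so that $\sigma=1$. Let $\iota=\sqrt{-1}$. For $\xi\in\mathbb R$ put $\omega=1+4\xi^2$, and let $\mathbb E_\xi$ denote integration against the Cauchy density $2/(\pi\omega)$. For positive probability vectors $p,p'$, define
$$\ell_j=\log\frac{p'_j}{p_j},\qquad z_j=\tfrac12\log(p_jp'_j),\qquad h_\xi=\sum_je^{z_j+\iota\xi\ell_j}.$$
Then $H=1-h_0=\frac12\sum_j(\sqrt{p_j}-\sqrt{p'_j})^2$ is the squared Hellinger distance. The transform $h_\xi$ multiplies over independent coordinates, and $|h_\xi|\le h_0\le1$. Since $\mathbb E_\xi e^{\iota\xi u}=e^{-|u|/2}$, for $a,a'>0$ we have the known identity (see [12])
$$\sum_j\min(ap_j,a'p'_j)=\sqrt{aa'}\;\mathbb E_\xi\big[(a'/a)^{\iota\xi}h_\xi\big].\tag{6}$$
We also use, for $u\ge0$,
$$\mathbb E_\xi\min(2,\omega u)\le\frac2\pi\int\min\Big(\frac1{2\xi^2},u\Big)d\xi\le2\sqrt u.\tag{7}$$

**Lemma 1.** *We have $|1-h_\xi|\le\omega H$ and $|1-h_\xi-\omega H|\le\omega H\,|\xi|\max_j|\ell_j|$. If $p,p'$ depend smoothly on a parameter, then*
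$$|\dot h_\xi|\le\frac\omega4\sum_j|p_j-p'_j|\,\big(|\ell_j||\dot z_j|+|\dot\ell_j|\big).$$

*Proof.* Let $W(\ell)=\cosh(\ell/2)+2\iota\xi\sinh(\ell/2)-e^{\iota\xi\ell}$. Both vectors sum to one, so
$$1-h_\xi=\sum_je^{z_j}W(\ell_j),\qquad H=\sum_je^{z_j}(\cosh(\ell_j/2)-1).$$
Now $W(0)=W'(0)=0$ and $W''-W/4=\frac\omega4e^{\iota\xi\ell}$. Therefore
$$W(\ell)=\frac\omega2\int_0^\ell\sinh\Big(\frac{\ell-u}2\Big)e^{\iota\xi u}\,du.$$
Without the factor $e^{\iota\xi u}$, the right side equals $\omega(\cosh(\ell/2)-1)$. The first two claims follow from $|e^{\iota\xi u}|=1$ and $|e^{\iota\xi u}-1|\le|\xi u|$.

Differentiating the integral gives $|W'(\ell)|\le\frac\omega2|\sinh(\ell/2)|$, and hence $|W(\ell)|\le\frac\omega2|\ell\sinh(\ell/2)|$. The last claim follows from $2e^{z_j}|\sinh(\ell_j/2)|=|p_j-p'_j|$. ∎

The next lemma uses the convexity of Voronoi cells. Its second part says that the trace of a pixel's Fisher information is at least half the probability that the noise changes its cell.

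**Lemma 2.** *Let $m_j=\nabla\log p_j$.*

*(a) We have $-I\preceq\nabla^2\log p_j\preceq0$ and $\|m_j(v)\|_2\le\operatorname{dist}(v,V_j)+\sqrt q$.*

*(b) If $v\in V_0$, then $\sum_jp_j(v)\|m_j(v)\|_2^2\ge\frac12(1-p_0(v))$.*

*Proof.* (a) Conditionally on $v+Z\in V_j$, the vector $Z$ has mean $m_j(v)$. Its covariance $\Sigma_j$ satisfies $\nabla^2\log p_j=\Sigma_j-I$. Marginals of log-concave functions are log-concave [13], so $p_j$ is log-concave. Thus $0\preceq\Sigma_j\preceq I$, and $m_j$ is 1-Lipschitz.

If $v\in V_j$, then along each ray the conditioning truncates $\|Z\|_2$ from above. Hence $\|m_j(v)\|_2^2\le\mathbb E\|Z\|_2^2=q$. The Lipschitz property gives the bound at other points.

(b) Since $\sum_jp_j(\Sigma_j+m_jm_j^\top)=I$,
$$2\sum_jp_j\|m_j\|_2^2=\sum_jp_j\operatorname{tr}\big(m_jm_j^\top+I-\Sigma_j\big).$$
Every matrix on the right is positive semidefinite. For $j\ne0$, the point $v$ is not interior to $V_j$. So there is a unit vector $e$ such that $Y=e^\top Z\ge0$ whenever $v+Z\in V_j$.

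Conditionally on this event, $Y$ has a log-concave density. A nonnegative variable with a log-concave density has increasing failure rate, and therefore $\operatorname{Var}Y\le(\mathbb EY)^2$ [14]. The $j$-th trace is thus at least $(\mathbb EY)^2+1-\operatorname{Var}Y\ge1$. ∎

Write $h_\xi(v,d)$ and $H(v,d)$ for the quantities associated with the pair $p(v),p(v+d)$. A single sensitivity $\beta$ controls both the rounding error and the strength of a random attack.

**Lemma 3.** *Let $B$ be a box and $B^+=B+[-\epsilon,\epsilon]^q$. Suppose that $\Lambda\ge\max(1,\epsilon)$, that $\sqrt q\Lambda\delta\le1$, and that $\|m_j\|_2\le\Lambda$ on $B^+$ for all $j$. Put*
$$\beta=\min_j\sup_{B^+}(1-p_j).$$

*(a) For $v,\bar v\in B$ and $d,\bar d\in[-\epsilon,\epsilon]^q$,*
$$|h_\xi(v,d)-h_\xi(\bar v,\bar d)|\le C_1\,\omega\Lambda^4\epsilon^2\beta\,\big(\delta+\|d-\bar d\|_\infty/\epsilon\big).$$

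*(b) Let $\epsilon'=\epsilon/\Lambda^2$ and $\mathcal D=\{\pm\epsilon\}^q\cup\{\epsilon'e_1,\dots,\epsilon'e_q\}$, where the $e_r$ are the coordinate vectors. For $v\in B$ and $d$ uniform in $\mathcal D$,*
$$\mathbb E_dH(v,d)\ge\epsilon^2\beta/(C_2\Lambda^4).$$

*Proof.* Both claims are trivial if there is only one cell.

(a) Put $r=\delta+\|d-\bar d\|_\infty/\epsilon$ and move linearly from $(v,d)$ to $(\bar v,\bar d)$. Let $j^*$ attain the minimum defining $\beta$. At every point of the path, integrating $\nabla p_j=p_jm_j$ gives
$$\sum_j|p_j-p'_j|\le2\sum_{j\ne j^*}|p_j-p'_j|\le C\Lambda\epsilon\beta.$$
Also $|\ell_j|\le C\Lambda\epsilon$ and $|\dot z_j|\le C\Lambda^2r$. Since $m_j$ is 1-Lipschitz,
$$|\dot\ell_j|=\big|(m_j(v+d)-m_j(v))^\top\dot v+m_j(v+d)^\top\dot d\big|\le C\Lambda\epsilon r.$$
Insert these bounds in Lemma 1 and integrate.

(b) Let $v\in V_0$. The logarithm of $1-p_0=\sum_{j\ne0}p_j$ is $\Lambda$-Lipschitz on $B^+$. Every point of $B^+$ is within $\sqrt q\delta$ of the cube $v+[-\epsilon,\epsilon]^q$. So $1-p_0(v+d)\ge\beta/3$ for some admissible $d$. By log-concavity of $p_0$, we may take $d$ to be a vertex.

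If $1-p_0(v)\le\beta/12$, this vertex satisfies
$$H(v,d)\ge\tfrac12\Big(\sqrt{1-p_0(v+d)}-\sqrt{1-p_0(v)}\Big)^2\ge\beta/24.$$

Otherwise, Lemma 2(b) gives a coordinate $r$ with $\sum_jp_jm_{jr}^2\ge\beta/(24q)$ at $v$. Take $d=\epsilon'e_r$, so that $|\ell_j|\le1$. By Lemma 2(a), $g_j=\epsilon'm_{jr}-\ell_j$ lies in $[0,\epsilon'^2/2]\subset[0,1]$. Since $\sum_jp_jm_j=0$ and $\sum_jp_je^{\ell_j}=1$,
$$\sum_jp_jg_j^2\le\sum_jp_jg_j=\sum_jp_j(e^{\ell_j}-1-\ell_j)\le\sum_jp_j\ell_j^2.$$
Consequently $\epsilon'^2\sum_jp_jm_{jr}^2\le4\sum_jp_j\ell_j^2$, and
$$H(v,d)=\tfrac12\sum_jp_j(e^{\ell_j/2}-1)^2\ge\tfrac1{16}\sum_jp_j\ell_j^2\ge\frac{\epsilon'^2\beta}{1536\,q}.$$

Since $\epsilon'\le1$, in both cases some $d\in\mathcal D$ satisfies the last bound. Divide by $|\mathcal D|$. ∎

**Proof of the proposition.** We proceed in five steps.

*Step 1: remove distant centers.* For each palette $c$ and box $B$, keep only the centers whose cells are within distance $R$ of $B$. Round the pixels of $B$ to the nearest remaining center. By the definition of reach, this changes every $P_\Delta$ by at most $\zeta$ in total variation. By (1), it suffices to prove the proposition for this modified transformation, with 7 in place of 9.

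The new cells contain the corresponding old ones. By Lemma 2(a), the hypotheses of Lemma 3 therefore hold in every box with $\Lambda=R+\sqrt q(2+\epsilon)$. Let $\beta_{B,c}$ be the resulting sensitivity, and define
$$S_c=\epsilon^2\sum_Bn_B\beta_{B,c},\qquad\rho=\frac{\zeta^2}{1+s},$$
$$\gamma_1=4C_1\Lambda^4\delta,\qquad\gamma_2=\frac{\rho}{C_2\Lambda^4},\qquad S_*=\frac4{\gamma_2}\log\frac1\zeta.$$
The choice of $D$ ensures that
$$\gamma_1S_*\le\zeta^2,\qquad\gamma_1\le\gamma_2/4,\qquad s\delta(1+\Lambda/\tau)\le\zeta.\tag{8}$$

*Step 2: randomize the attack.* Let $J$ contain each pixel independently with probability $\rho$. For $i\in J$, draw $\Gamma_i$ independently and uniformly from $\mathcal D$. For $i\notin J$, put $\Gamma_i=\Delta_i$. In Steps 2–5, $\mathbb E$ refers to this randomness. For every palette, Lemma 3(b) gives
$$\mathbb E\sum_iH(x_i,\Gamma_i)\ge\gamma_2S_c.\tag{9}$$

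*Step 3: round to the list.* Round each $\Gamma_i$ to a nearest point of $A$. If $n_{B,d}$ pixels of $B$ are rounded to $d$, assign $d$ to $\lfloor n_{B,d}/l_B\rfloor$ full blocks of $B$. Assign a fixed element of $A$ to the remaining blocks. This defines $\Delta'\in\mathcal L$ without reference to the palette.

At most $|A|(l_B-1)\le\delta n_B$ pixels of $B$ are left over. So there is a permutation $i\mapsto i'$ that preserves boxes and satisfies $\|\Gamma_i-\Delta'_{i'}\|_\infty\le\delta\epsilon$, apart from at most $\delta n_B$ exceptions in each box. For every palette, Lemma 3(a) gives
$$\sum_i\big|h_\xi(x_i,\Gamma_i)-h_\xi(x_{i'},\Delta'_{i'})\big|\le\omega\gamma_1S_c.\tag{10}$$

*Step 4: compare overlaps for one palette.* Let $P^c_\Delta$ be the law of $\tilde x$ given $c$. Put
$$O^c(a,a';\Delta)=\sum_{\tilde x}\min\big(aP^c_0(\tilde x),\,a'P^c_\Delta(\tilde x)\big),$$
$$E_c=\sup_{a,a'>0}\frac{\big[O^c(a,a';\Delta')-O^c(a,a';\Delta)\big]_+}{\sqrt{aa'}}.$$
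We claim that $\mathbb E[E_c]\le5\zeta$.

Suppose first that $S_c\ge S_*$. By (6), and by (10) at $\xi=0$,
$$E_c\le\prod_ih_0(x_i,\Delta'_i)\le\exp\Big(\gamma_1S_c-\sum_iH(x_i,\Gamma_i)\Big).$$
The $\Gamma_i$ are independent, and $e^{-H}\le1-H/2$ on $[0,1]$. By (8) and (9),
$$\mathbb E[E_c]\le e^{(\gamma_1-\gamma_2/2)S_c}\le e^{-\gamma_2S_*/4}=\zeta.$$

Now suppose that $S_c<S_*$. Two products of numbers in the unit disk differ by at most the sum of the differences of their factors. Hence (6), (7) and (10) give
$$O^c(a,a';\Delta')\le O^c(a,a';\Gamma)+2\sqrt{\gamma_1S_*}\,\sqrt{aa'}.$$

Discarding the pixels in $J$ can only increase $O^c(a,a';\Gamma)$, and the remaining pixels are attacked by $\Delta$. Write $H_i=H(x_i,\Delta_i)$. By Lemma 1,
$$\Big|\prod_{i\notin J}h_\xi(x_i,\Delta_i)-\prod_ih_\xi(x_i,\Delta_i)\Big|\le\prod_{i\notin J}(1-H_i)\cdot\min\Big(2,\ \omega\sum_{i\in J}H_i\Big).$$
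Applying (6) and (7) again,
$$O^c(a,a';\Gamma)\le O^c(a,a';\Delta)+2\sqrt X\sqrt{aa'},\qquad X=\prod_{i\notin J}(1-H_i)\sum_{i\in J}H_i.$$
By independence,
$$\mathbb EX=\frac\rho{1-\rho}\sum_i(1-\rho)H_i\prod_{l\ne i}\big(1-(1-\rho)H_l\big)\le\frac\rho{1-\rho}.$$
The inequality holds because the sum is the probability that exactly one of $n$ independent events occurs. Thus $\mathbb E[E_c]\le2\zeta+2\sqrt{2\rho}\le5\zeta$, as claimed.

*Step 5: account for the seed.* Under $\Delta$, the samples $b_l$ are independent with law $\mu_\Delta=\frac1n\sum_i\mathcal N(x_i+\Delta_i,\tau^2I)$. Match the components of $\mu_\Delta$ and $\mu_{\Delta'}$ by $i\mapsto i'$. If $i$ is neither in $J$ nor exceptional, the matched means differ by at most $\sqrt q\delta(1+\epsilon)\le\Lambda\delta$. Therefore
$$\mathrm{TV}(\pi_\Delta,\pi_{\Delta'})\le s\,\mathrm{TV}(\mu_\Delta,\mu_{\Delta'})\le s\big(|J|/n+\delta+\Lambda\delta/\tau\big).$$
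By (8), this has expectation at most $2\zeta$.

Identify the seed laws with their densities under a common measure $d\theta$. By (1),
$$\begin{aligned}O_\lambda(\Delta')&\le\int O^c\big(\lambda\pi_0(\theta),\pi_\Delta(\theta);\Delta'\big)\,d\theta+\mathrm{TV}(\pi_\Delta,\pi_{\Delta'})\\&\le O_\lambda(\Delta)+(1+\lambda)\Big[\int\sqrt{\pi_0\pi_\Delta}\,E_c\,d\theta+\mathrm{TV}(\pi_\Delta,\pi_{\Delta'})\Big].\end{aligned}$$
The weight $\sqrt{\pi_0\pi_\Delta}$ does not depend on $\Gamma$ and has integral at most one. So the bracket has expectation at most $7\zeta$, and some realization makes it at most $7\zeta$. The bracket does not depend on $\lambda$, so the same $\Delta'$ works for all $\lambda$. ∎

### 4.2 Certified accuracy

We now evaluate the attacks in the list. We count the evaluation of a Gaussian density or of a cell probability $p_j(v)$ as one operation. Cell probabilities are $q$-dimensional integrals, and they also appear in (3).

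Let $M^\circ\ge M^\star$ be the optimal certificate for classifiers that read only $\tilde x$. Let $\nu$ be the supremum, over attacks, of the probability that some center does not occur in $\tilde x$.

**Proposition 2.** *Let $0<\eta\le p_B$ and $0<\alpha<1$. Let $\mathcal L$ be the list of Proposition 1 for $\zeta=\eta^2/36$.*

*(a) We have $M^\star\le\min_{\Delta\in\mathcal L}M(\Delta)\le M^\star+\eta$.*

*(b) Take $\theta=(b,c)$ and $m=\lceil8\eta^{-4}\log(2|\mathcal L|/\alpha)\rceil$. From $m$ runs of RandDisc on $x$ and $O(n(k+s)m|\mathcal L|)$ operations, one can compute $\widehat M$ such that, with probability at least $1-\alpha$,*
$$M^\star-2\eta\le\widehat M\le M^\star.$$

*(c) If $\tilde x$ determines $\theta$, then $M^\circ=M^\star$. In general, $M^\circ\le M^\star+4\kappa+4\nu/p_B$. The term $4\kappa$ can be dropped if $\theta=c$.*

For fixed hyperparameters and accuracy, under (4), the running time in (b) is $O(n)$. If $0<\widehat M\le M^\star$, then by Hoeffding's inequality a plurality vote over $m'$ runs on any attacked image errs with probability at most $|\mathcal Y|e^{-m'\widehat M^2/2}$.

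The equality in (c) covers a fixed palette, and image-independent palettes that are pairwise disjoint. Suppose instead that the centers are chosen among the $b_l$, as in [2]. With probability arbitrarily close to one, they are bounded and pairwise separated by amounts independent of $x$ and $n$. Each pixel then hits each cell with probability bounded below, so $\nu\to0$ as $n\to\infty$. Since $\kappa=O(\epsilon)$, the gap in (c) vanishes as $n\to\infty$ and $\epsilon\to0$.

#### 4.2.1 Proof of Proposition 2

(a) Both $p_A$ and $1-p_B$ are at most $1-\eta$, so only $\lambda\le1/\eta$ occurs in (2). Passing from $\Delta$ to $\Delta'$ raises each of the two values of $F$ by at most $18\zeta/\eta=\eta/2$.

(b) If pixel $i$ is sent to center $j_i$, the likelihood ratio is
$$L_\Delta=\prod_{l=1}^s\frac{\mu_\Delta(b_l)}{\mu_0(b_l)}\prod_{i=1}^n\frac{p_{j_i}(x_i+\Delta_i)}{p_{j_i}(x_i)}.$$
Moreover, $O_\lambda(\Delta)=\int_0^\lambda P_0(L_\Delta>u)\,du$.

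An empirical distribution function based on $m$ samples has uniform error above $r$ with probability at most $2e^{-2mr^2}$ [15]. Take $r=\eta^2/4$ and a union bound over $\mathcal L$. With probability at least $1-\alpha$, all empirical overlaps with $\lambda\le1/\eta$ are accurate to $\eta/4$.

The empirical version of (2) is maximized at a sample quantile, truncated at $1/(1-p)$. It estimates every $M(\Delta)$ to within $\eta/2$. Let $\widehat M$ be the smallest estimate minus $3\eta/2$, and apply (a).

(c) The first claim is immediate. For the second, fix $\Delta$ and $p\le1-p_B$. Let $\widehat P_\Delta$ draw the seed from $\pi_0$ and the pixels from $x+\Delta$, so that $\mathrm{TV}(\widehat P_\Delta,P_\Delta)\le\kappa$.

The ratio $d\widehat P_\Delta/dP_0$ depends only on $(c,\tilde x)$, and so does its Neyman–Pearson test $\phi$. This test has $\mathbb E_{P_0}\phi\ge p$ and $\mathbb E_{P_\Delta}\phi\le F_\Delta(p)+2\kappa$. If $\theta=c$, use the test for $P_\Delta$ itself, which saves the term $2\kappa$.

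Replace $c$ in $\phi$ by the set of colors occurring in $\tilde x$. Each expectation changes by at most $\nu$. Now accept unconditionally with probability $\min(1,\nu/p_B)$, and otherwise run this test. The result reads only $\tilde x$. Its $P_0$-mean is at least $p$, and its $P_\Delta$-mean is at most $F_\Delta(p)+2\kappa+2\nu/p_B$. Apply this to $p=p_A$ and $p=1-p_B$. ∎

### 4.3 Small perturbations

When $\epsilon\ll\sigma$, the search can be avoided for the total variation distance, which is the quantity that [2] bounds by Pinsker's inequality. We return to the original Voronoi cells and write $H^c$ to show the palette. Define
$$\chi_c=\max_{i,j,d}\Big|\log\frac{p_j(x_i+d)}{p_j(x_i)}\Big|,\qquad\chi=\mathbb E_c\chi_c.$$
If $r_c$ is the largest distance from a pixel to a center, Lemma 2(a) gives
$$\chi_c\le\sqrt q\,\epsilon\,\big(r_c+\sqrt q(\sigma+\epsilon)\big)/\sigma^2.$$
Let $\psi(u)=\operatorname{erf}\sqrt u$, which is increasing and concave. With the infimum taken over positive measurable functions $c\mapsto u_c$, put
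$$U_{\rm TV}=\inf_u\Big\{\mathbb E_c\big[\psi(u_c)-u_c\psi'(u_c)\big]+\sum_{i=1}^n\max_{d\in[-\epsilon,\epsilon]^q}\mathbb E_c\big[\psi'(u_c)H^c(x_i,d)\big]\Big\}.$$

**Proposition 3.** *For every selection algorithm,*
$$U_{\rm TV}-\kappa-3\chi\le\sup_\Delta\mathrm{TV}(P_0,P_\Delta)\le U_{\rm TV}+\kappa+2\chi.$$
*For a fixed palette, let $\mu^2=8\sum_i\max_dH(x_i,d)$, and let $\Phi$ be the standard normal distribution function. Then*
$$\Big|M^\star-\Phi\big(\Phi^{-1}(p_A)-\mu\big)+\Phi\big(\Phi^{-1}(p_B)+\mu\big)\Big|\le4\chi/\sqrt{p_B}.$$

Thus an attack lowers the margin by at most $2(U_{\rm TV}+\kappa+2\chi)$. Every choice of $u$ gives a valid bound, with one maximization per pixel as in (3). For the selection algorithms covered by (4), fixed hyperparameters and $\epsilon\le\sigma$, the error is $O(\epsilon)$ uniformly in $n$.

#### 4.3.1 Proof of Proposition 3

Let $\mathsf H_c(\Delta)=\sum_iH^c(x_i,\Delta_i)$. Fix $c$ and $\Delta$, and abbreviate $u=\mathsf H_c(\Delta)$ and $h_i=h_\xi(x_i,\Delta_i)$. We first show that
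$$\mathbb E_\xi\Big|\prod_ih_i-e^{-\omega u}\Big|\le2\chi_c.\tag{11}$$
This is trivial unless $0<\chi_c\le1$. Since $\sqrt{p_jp'_j}=(p_j+p'_j)/(2\cosh(\ell_j/2))$, we always have $H^c(x_i,d)\le\chi_c^2/8$.

Let $|\xi|\le1/(2\chi_c)$ and $y_i=\omega H^c(x_i,\Delta_i)$. Then $y_i\le\chi_c(1+2|\xi|)/8\le1/4$. Lemma 1 gives $|h_i|\le e^{-y_i/2}$ and
$$|h_i-e^{-y_i}|\le y_i\big(|\xi|\chi_c+y_i/2\big)\le y_i\chi_c\big(\tfrac98|\xi|+\tfrac1{16}\big).$$
Replacing the factors one at a time,
$$\Big|\prod_ih_i-e^{-\omega u}\Big|\le e^{1/8}\chi_c\big(\tfrac98|\xi|+\tfrac1{16}\big)\,\omega u\,e^{-\omega u/2}.$$
The integral of the right side against the Cauchy density is
$$\tfrac2\pi e^{1/8}\chi_c\,e^{-u/2}\big(\tfrac9{16}+\tfrac1{16}\sqrt{\pi u/2}\big)\le\chi_c/2.$$
The region $|\xi|>1/(2\chi_c)$ has probability at most $2\chi_c/\pi$ and contributes at most $4\chi_c/\pi$. This proves (11).

The pair $\mathcal N(0,1)$, $\mathcal N(\sqrt{8u},1)$ has transform $e^{-\omega u}$ and total variation distance $\psi(u)$. Let $G_\lambda(u)$ be its overlap. Identity (6) also holds for densities, so (1) and (11) give
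$$\big|O_\lambda(\Delta)-\mathbb E_cG_\lambda(\mathsf H_c(\Delta))\big|\le\kappa+2\sqrt\lambda\,\chi.\tag{12}$$
For the Gaussian pair, $F(p)=\Phi(\Phi^{-1}(p)-\sqrt{8u})$, which decreases in $u$. The claim for a fixed palette follows from (2) and (12), with $\kappa=0$ and $\lambda\le1/p_B$.

For the general claim, let $V=\sup_\Delta\mathbb E_c\psi(\mathsf H_c(\Delta))$. By (12) at $\lambda=1$, it suffices to prove $V\le U_{\rm TV}\le V+\chi$. The first inequality follows by bounding $\psi$ by its tangent at $u_c$.

For the second, fix $\gamma>0$. For distributions $Q_1,\dots,Q_n$ on $[-\epsilon,\epsilon]^q$, let $\bar u_c=\sum_i\int H^c(x_i,\cdot)\,dQ_i$. By weak compactness, we can choose them to maximize $\mathbb E_c\psi(\gamma+\bar u_c)$. Put $u_c=\gamma+\bar u_c$. The directional derivatives toward point masses are nonpositive, so
$$\sum_i\max_d\mathbb E_c\big[\psi'(u_c)H^c(x_i,d)\big]\le\mathbb E_c\big[\psi'(u_c)\bar u_c\big].$$
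Hence $U_{\rm TV}\le\mathbb E_c\psi(u_c)\le\mathbb E_c\psi(\bar u_c)+\psi(\gamma)$.

Draw $\Delta_i\sim Q_i$ independently. Then $\mathsf H_c(\Delta)$ has mean $\bar u_c$ and variance at most $\bar u_c\chi_c^2/8$. It follows that
$$\mathbb E_\Delta\big|\sqrt{\mathsf H_c(\Delta)}-\sqrt{\bar u_c}\big|\le\chi_c/\sqrt8.$$
The error function is $2/\sqrt\pi$-Lipschitz, so $\mathbb E_c\psi(\bar u_c)\le V+\chi$. Let $\gamma\to0$. ∎

## 5 Examples

Both constructions use grayscale images and $\sigma=1$. Their palettes are image-independent and pairwise disjoint, so $\tilde x$ determines the seed and $M^\circ=M^\star$. A *threshold* is a boundary between two cells.

### 5.1 Comparison with earlier certificates

**Proposition 4.** *Let $p_A=0.9$ and $p_B=0.1$. For every $K\ge4$ and $n\ge200$, there is an instance with $k=N=R=2$ such that:*

1. *At $\epsilon=K$ we have $M^\star\ge0.06$, so Proposition 2 with $\eta=0.02$ certifies this radius.*
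2. *Radius $12/\sqrt n$ cannot be certified by the Gaussian certificate [3], or from bounds on KL and Rényi divergences of order at least one.*
3. *Radius $4$ cannot be certified by any bound that remains valid when the attack may depend on the palette.*

The second item covers [2] and [7]. The third covers the composition theorems of [9, 10, 11], applied to the palette followed by the pixels. Those theorems replace each pixel by a pair of distributions that dominates every perturbation given the palette.

*Proof.* Take $G$ large. Let $x_1=G$ and $x_2=\dots=x_n=3G$. The palette is $\{\vartheta-G/3,\vartheta+G/3\}$, with the following law.

| threshold $\vartheta$ | $G-2$ | $G+2$ | $3G$ | $2G$ |
|---|---|---|---|---|
| probability | 0.3 | 0.3 | 0.05 | 0.35 |

Choose $G$ so that, except with probability $\zeta=0.02^2/36$, all noise values are smaller than $G-2-K$ in absolute value. Outside this event no pixel crosses a distant threshold. Hence $R=2$ is a $\zeta$-reach.

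(1) Use the same palette and noise for the clean and attacked images. Suppose $\Delta_1\ge0$; the other case is symmetric. When $\vartheta=G-2$, the first pixel's output can change only if its noise is below $-2$. Therefore
$$\mathrm{TV}(P_0,P_\Delta)\le0.3\,\Phi(-2)+0.3+0.05+\zeta<0.37.$$
So $F_\Delta(0.9)\ge0.53$ and $M(\Delta)\ge0.06$.

(2) The Gaussian radius is $\Phi^{-1}(0.9)/\sqrt n<2/\sqrt n$. For the divergences, add $\epsilon=12/\sqrt n<1$ to every pixel and consider the palette with $\vartheta=3G$. By the chain rule and Pinsker's inequality, the KL divergence in either direction is at least
$$0.1(n-1)\big(\Phi(\epsilon)-\tfrac12\big)^2\ge0.1(n-1)(0.34\,\epsilon)^2>\log5.$$
Rényi divergences of higher order are no smaller. All these divergences between the label distributions $(0.9,0.1)$ and $(0.5,0.5)$ are at most $\log5$. So the bounds cannot exclude a margin of zero.

(3) When $\vartheta=G\pm2$, let $\Delta_1=\pm4$. Consider the event that one of these two palettes is drawn and the first pixel crosses its threshold. It has probability $0.6\,\Phi(-2)<0.1$ without the attack and $0.6\,\Phi(2)>0.5$ with it. A classifier that gives one wrong label exactly on this event is defeated. ∎

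### 5.2 Hard instances

When the other parameters are constant, the algorithm of Proposition 2 takes time $n\,2^{O(N)}$.

**Proposition 5.** *There is a constant $\gamma>0$ such that distinguishing $M^\star\ge\gamma$ from $M^\star\le-\gamma$ is NP-hard. This holds for an explicit distribution of palettes with $q=1$, $k=4$, $s=0$, and constant $p_A,p_B,\epsilon,R$. If the distinction can be made in time $2^{O(N^{1-\beta})}$ times a polynomial in the input length, for some $0<\beta<1$, then satisfiability of CNF formulas of length $L$ can be decided in time $2^{O(L^{1-\beta/2})}$.*

The last conclusion contradicts the Satisfiability Hypothesis (see [16]), or its randomized version if the algorithm is randomized.

*Proof.* We use Dinur's PCP theorem [17] in its standard form for 3-CNF formulas. For some constant $g\in(0,1)$, a formula of length $L$ can be converted in polynomial time to a formula on $N\le L\,\mathrm{polylog}\,L$ variables, with three distinct variables per clause. Satisfiable formulas remain satisfiable. Otherwise, every assignment violates at least a fraction $g$ of the clauses.

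Define $\gamma$ by $(\frac12+\gamma)(1-g)=\frac12-\gamma$. Set $p_B=\eta=\gamma/4$, $p_A=1-p_B$ and $\zeta=\eta^2/36$. Choose an integer $a$ with $3\Phi(-a)\le\gamma/8$, and put $\epsilon=2a$.

Represent variable $i$ by a pixel $x_i=(N+1+i)G$. Choose the integer $G=O(\sqrt{\log N})$ so that all noise values are smaller than $G-3a$ in absolute value, except with probability $\zeta$.

Give the positive literal of variable $i$ the threshold $x_i+a$, and its negative literal the threshold $x_i-a$. A clause with thresholds $\vartheta_1<\vartheta_2<\vartheta_3$ receives the palette
$$\{2\vartheta_1-\vartheta_2+r,\ \ \vartheta_2-r,\ \ \vartheta_2+r,\ \ 2\vartheta_3-\vartheta_2-r\},$$
which has exactly these thresholds. Using a different $r\in(0,\frac12)$ for each clause makes the palettes disjoint. With probability $\frac12+\gamma$, select the palette of a uniformly random clause. Otherwise, select $\{0\}$. Then $R=a$ is a $\zeta$-reach.

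Let $\mathcal E$ be the event that $\tilde x$ differs from the noiseless rounding of the clean image. Under $P_0$, given any palette, it has probability at most $3\Phi(-a)+\zeta\le\gamma/4$.

Suppose the formula is satisfiable. Put $\Delta_i=2a$ for true variables and $\Delta_i=-2a$ for false ones. Given any clause palette, $\mathcal E$ now has probability at least $\Phi(a)\ge1-\gamma/4$. The indicator of the complement of $\mathcal E$ shows that $F_\Delta(p_A)\le\frac12-\frac34\gamma$. Hence $M^\star\le-\gamma$.

Suppose it is unsatisfiable. Given any attack, declare variable $i$ true when $\Delta_i>0$. In a violated clause, none of the three pixels moves toward its own threshold. Given that palette, both laws put mass at least $1-\gamma/4$ on the same single outcome. Therefore
$$\mathrm{TV}(P_0,P_\Delta)\le(\tfrac12+\gamma)(1-g)+\gamma/4=\tfrac12-\tfrac34\gamma.$$
So $F_\Delta(p_A)\ge\frac12+\frac12\gamma$ and $M^\star\ge\gamma$. Both claims follow, since $N\le L\,\mathrm{polylog}\,L$. ∎

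## 6 Discussion

The defense and its first certificate are due to Zhang and Liang [2]. The Neyman–Pearson formulation of the optimal certificate comes from Cohen et al. [3] and Lee et al. [4]. The latter also observed that thresholding Gaussian noise improves $\ell_0$ certificates for binary inputs. Dvijotham et al. [8] expressed certificates through hockey-stick divergences, which are equivalent to our overlaps. Chen et al. [18] certified deterministic discretization, and Hu et al. [19] studied the per-instance privacy of Gaussian noise after rectification, truncation or taking signs.

Several of our tools have precedents. Identity (6) is the spectral representation of the intersection kernel [12]. Characteristic functions are used for privacy accounting by Zhu et al. [10] and for stochastic optimization by Li and Deshpande [20]. Searching a fixed cover resembles the oblivious approximation schemes of Daskalakis and Papadimitriou [21]. Estimate (12), and with it the fixed-palette formula, is a variant of the central limit theorem of Dong et al. [9]. The total variation distance between two given product distributions can be approximated in linear time [22]. Our contribution is the optimization over all attacks when the pixels share a random, image-dependent palette.

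The results have limits. The exponent in (5) is a polynomial of very high degree in $1/\eta$, so Proposition 2 is a complexity result and is not practical at current image sizes. Proposition 3 is the part that can be evaluated directly, and we have not tested it on benchmarks. Our optimality statements concern certificates that use only $p_A$ and $p_B$, and they allow randomized base classifiers. It remains open whether the running time can be made polynomial in $1/\eta$ when $N$ is bounded.
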